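\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Price}{\mathit{Price}}
\newcommand{\pf}[1]{\noindent\textbf{#1:} }
\newcommand{\done}{\hfill$\blacksquare$\medskip}

\title{Bounding Perceived Returns with Many Controls:\\
Sharp Limits for Fixed Instrument Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
I prove lower bounds on the cost of estimating perceived returns with the
Dickstein--Morales moment inequalities. A researcher with $K$ controls and $N$
observations picks $L$ instrument functions that do not depend on the parameter, each
with an effective sample size of at least one. With spherically symmetric controls and
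nondegenerate choice probabilities, the odds-based inequalities rule out no value of the
mean or scale of perceived returns if $NL<2^{K-1}$, whichever functions are picked. The
base $2$ is sharp when prices are bounded. With irrelevant Gaussian controls and a finitely
supported price instrument, adding the revealed preference inequalities lowers the least
$NL$ that bounds the coefficients at a given scale to $\exp\{(s^*+o(1))\sqrt K\}$, for an
explicit $s^*$. This follows from a matching pair of bounds for every finite family of
monotone convex moment functions. In the same design, letting instrument functions depend
on the parameter restores the bounds on the mean and scale that are available without
controls.
\end{abstract}

\section{Introduction}

In this paper I determine how far a better choice of instrument functions can improve
moment inequality estimates of perceived returns to binary investments. \citet{harris}
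estimates these returns with a control function, and compares it to an adaptation of the
inequalities of \citet{dm18} (DM). His last exercise adds Gaussian controls whose true
coefficients are zero, in order to compare run times. It also has a side effect that he
does not discuss. The reported moment inequality interval for the constant is
$[-0.8,2.7]$ with no controls, $[-7.0,8.0]$ with one, and $[-14.9,16.6]$ with two, while
the control function standard error stays at $0.073$ (his Tables D.5--D.7). Independent,
irrelevant controls cannot widen the population bounds implied by the conditional
inequalities. The estimator, however, replaces those with finitely many unconditional
inequalities, formed with instrument functions. It is natural to hope that well-chosen
functions would prevent any loss at this step.

I show that with many controls no fixed list of moderate size does so. The inequalities
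tolerate price misperceptions because the moment functions are convex in the index, so
that noise in the index raises every moment. A wrong coefficient vector on the controls
has the same effect as noise, unless some instrument function shifts the mean of that
particular combination of controls. If even one combination is missed by all of them, a
large enough multiple of it conceals any error in the other parameters.

The main results count the resources needed to miss no combination. Let there be $K$
controls, $N$ observations, and $L$ instrument functions, each with an effective sample
size of at least one, and suppose choice probabilities lie strictly between zero and one.
With spherically symmetric controls, the odds-based inequalities say nothing about the mean
or scale of perceived returns unless $NL\ge 2^{K-1}$. With $10{,}000$ observations and
$1{,}000$ functions, $25$ controls are too many. When prices are bounded,
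$NL=O(K^42^K)$ is enough to bound the coefficients at every scale. With irrelevant
Gaussian controls and a finitely supported price instrument, the full DM system has a sharp
asymptotic threshold at
\[
\log N\cdot\log L=(s^*)^2K/4,
\]
where $s^*$ depends only on the largest and smallest choice probabilities. I also give a
finite sample lower bound for Gaussian controls that allows the functions to be chosen
after seeing the data. In Harris's own design with median splits, $17$ irrelevant controls
remove all information about the mean and scale.

That finitely many instruments can lose identification is known from \citet{dl04}.
\citet{as13} avoid the loss by using infinitely many, and \citet{cck19} provide tests for
very long lists. \citet{dm13} use one instrument function per orthant, which for independent
symmetric controls requires $NL\ge4^K$. \citet{cl19} observe that the required instruments
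grow with the covariate dimension, and they escape this in models with sign restrictions by
conditioning on parameter-dependent indices. My remedy in Section~\ref{sec:fix} borrows
their idea. \citet{arp23} handle many nuisance parameters when these enter linearly, which
they do not here. I am not aware of an earlier lower bound for the DM inequalities that
covers every choice of instrument functions.

Section~\ref{sec:model} sets out the model. Section~\ref{sec:results} states the results,
Section~\ref{sec:example} works through Harris's design, and Section~\ref{sec:end}
concludes. Proofs not given in the text are in the appendices.

\section{Model}\label{sec:model}

An agent invests, $S=1$, when her perceived return
$\theta_0+X\cdot\theta-\Price-\nu+\tilde\epsilon$ is nonnegative, and otherwise $S=0$.
Here $X\in\R^K$ contains the controls, $\nu$ is a price misperception, and
$\tilde\epsilon$ is a taste shock with scale $\sigma$. All three have mean zero, so the mean
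perceived return is $\theta_0-\E[\Price]$. The researcher observes $(S,\Price,Z)$, where
$Z=(V,X)$ and $V$ is a price instrument. I assume that $X$ and $\Price$ have finite second
moments.

For a candidate $\psi=(\theta_0,\theta,\sigma)\in\R\times\R^K\times(0,\infty)$, define the
index $T(\psi)=(\theta_0+X\cdot\theta-\Price)/\sigma$. The odds-based moment functions
$m_1,m_2$ and the revealed preference moment functions $m_3,m_4$ are
\begin{align*}
m_1(S,t)&=S\,\frac{1-\Phi(t)}{\Phi(t)}-(1-S), & m_2(S,t)&=m_1(1-S,-t),\\
m_3(S,t)&=St+(1-S)\frac{\phi(t)}{1-\Phi(t)}, & m_4(S,t)&=m_3(1-S,-t).
\end{align*}
Under the assumptions of DM, $\E[m_j(S,T(\psi))\mid Z]\ge0$ at the true $\psi$. My results
do not use those assumptions. They hold whether or not prices are known and exogenous.

An \emph{$(N,L)$-list} is a set of at most $L$ nonnegative functions $g(Z)$, none depending
on $\psi$, each of which satisfies
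\begin{equation}\label{eq:ess}
0<\E[g^2]\le N(\E[g])^2<\infty .
\end{equation}
Condition \eqref{eq:ess} says that the effective sample size $N(\E g)^2/\E g^2$ is at least
one. For the indicator of a cell, it asks only that the cell contain one observation on
average. The functions may be tailored to the true distribution of the data. I write
$\E_g[\,\cdot\,]=\E[g\,\cdot\,]/\E[g]$, and $P_g$ for the corresponding probability.

Given a family $\mathcal M$ of moment functions, a list \emph{retains} $\psi$ if
\[
\E_g[m(S,T(\psi))]\ge0\quad\text{for every $g$ in the list and every }m\in\mathcal M .
\]
All moment functions below are convex in $t$, so these expectations exist in
$(-\infty,\infty]$. The retained set is \emph{bounded at scale $\sigma$} if the
$(\theta_0,\theta)$ retained with that $\sigma$ form a bounded set. It is
\emph{uninformative} if every pair $(\theta_0,\sigma)$ is retained together with an
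unbounded set of $\theta$. In that case no value of the mean or scale is ruled out.

Throughout, $W$ is a standard normal variable independent of everything else,
$t_\pm=\max(\pm t,0)$, and $\omega$ is the uniform probability on the unit sphere
$\mathbb S\subset\R^K$.

\section{Limits of the Empirical Strategy}\label{sec:results}

I first consider the odds-based inequalities alone, and then general families that include
the full DM system. The last two subsections let the instrument functions depend on the
sample and on the parameter.

\subsection{Estimation with Odds-Based Inequalities}

The first result allows the controls to affect both choices and prices.

\begin{thm}\label{thm:odds}
Let $\mathcal M=\{m_1,m_2\}$ and $K\ge2$. Suppose that $X$ is spherically symmetric with
$P(X=0)=0$, and that $0<P(S=1\mid Z)<1$ almost surely.
\begin{enumerate}
\item[(a)] If $NL<2^{K-1}$, the retained set of every $(N,L)$-list is uninformative.
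\item[(b)] If $K\ge6$ and $\Price$ is bounded, there is an $(N,L)$-list with
$NL\le20K^42^K$ whose retained set is bounded at every scale.
\end{enumerate}
\end{thm}

Part (a) does not rely on infinite expectations, since it applies when $X$ and $\Price$ are
both bounded. A linear change of variables extends the theorem to nondegenerate elliptical
controls.

\subsection{Estimation with General Convex Inequalities}

Here, $\mathcal M$ is any finite family of real functions $m(S,t)$ that are convex and
monotone in $t$, with the same direction of monotonicity for both values of $S$. Set
$\iota_m=1$ if $m$ is nonincreasing and $\iota_m=-1$ otherwise. This covers
$m_1,\dots,m_4$. It also covers tangent-line inequalities of the kind in \citet{djm25},
provided the points of tangency are constants. I use the following design and growth
conditions.

\medskip\noindent\textbf{Assumption G.} $X\sim\mathcal N(0,I_K)$ is independent of
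$(S,\Price,V)$. The distribution of $(S,\Price,V)$ does not vary with $K$, and $V$ has finite
support $\mathcal V$.

\medskip\noindent\textbf{Assumption R.} As $K\to\infty$, $\log N/\log K\to\infty$,
$\log L/\log K\to\infty$, and $2\sqrt{\log N\log L/K}\to s\in(0,\infty)$.

\medskip\noindent For $r,b\ge0$, define
\begin{equation}\label{eq:M}
M(\theta_0,r,\sigma;b)=\min_{m\in\mathcal M,\,v\in\mathcal V}
\E\left[m\Big(S,\frac{\theta_0+r(W+\iota_mb)-\Price}{\sigma}\Big)\,\Big|\,V=v\right].
\end{equation}
This function does not involve $K$ and is nonincreasing in $b$.

\begin{thm}\label{thm:main}
Suppose Assumptions G and R hold.
\begin{enumerate}
\item[(a)] Fix $(\theta_0,r,\sigma)$ with $M(\theta_0,r,\sigma;s)>0$. For all large $K$,
every $(N,L)$-list retains $(\theta_0,rd,\sigma)$ for a set of $d\in\mathbb S$ of
$\omega$-measure at least $1-1/K$.
\item[(b)] There are numbers $b_K\to s$ and, for all large $K$, an $(N,L)$-list such that
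every retained $\psi$ satisfies $M(\theta_0,|\theta|,\sigma;b_K)\ge0$.
\end{enumerate}
\end{thm}

In words, the best possible list treats $X\cdot\theta$ as unobserved normal noise whose
mean it can move by $s$ standard deviations. Indicators of half-spaces in $X$, interacted
with the values of $V$, attain this limit.

For the DM system the theorem yields a threshold. For $q\in(0,1)$, let $\lambda(q)>0$ be the
unique solution of $\E(W-\lambda)_+=q\,\E(W-\lambda)_-$. For example,
$\lambda(1/2)\approx0.276$. With $q_v=P(S=1\mid V=v)$, define
\[
\lambda_1=\lambda(\max_vq_v),\qquad \lambda_0=\lambda(1-\min_vq_v),\qquad
s^*=(\lambda_0+\lambda_1)/2 .
\]

\begin{cor}\label{cor:dm}
Let $\mathcal M=\{m_1,\dots,m_4\}$. Suppose Assumption G holds and $0<q_v<1$ for all $v$.
In (a) and (b), suppose also that Assumption R holds and that $K$ is large. The constants
$C$ do not depend on $K$ or $\psi$.
\begin{enumerate}
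\item[(a)] If $s<s^*$, the retained set of every $(N,L)$-list is unbounded at every scale.
If $s<\min(\lambda_0,\lambda_1)$, it is uninformative, and every $(\theta_0,\sigma)$ is
retained with some $\theta$ satisfying $|\theta|\le C(1+|\theta_0|+\sigma)$.
\item[(b)] If $s>s^*$, there is an $(N,L)$-list whose retained points all satisfy
$|\theta_0|+|\theta|\le C(1+\sigma)$.
\item[(c)] For any given $\sigma$, the infimum of $NL$ over lists whose retained set is
bounded at scale $\sigma$ is $\exp\{(s^*+o(1))\sqrt K\}$.
\end{enumerate}
\end{cor}

The last claim in (a) shows that the failure does not require extreme coefficients. The
vector that conceals a wrong $(\theta_0,\sigma)$ has a length that does not grow with $K$.
Other moment functions in this class cannot give a dimension-free bound on the slopes
either, as long as their inequalities have some slack.

\begin{cor}\label{cor:any}
Let $\mathcal M$ be any finite family of monotone convex moment functions. Suppose
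Assumption G holds, $\log(NL)=o(\sqrt K)$, and all inequalities conditional on $V$ hold
strictly at $(\theta_0,0,\sigma)$. Then for each $r>0$ and all large $K$, every $(N,L)$-list
retains $(\theta_0,rd,\sigma)$ for a set of $d$ of $\omega$-measure at least $1-1/K$.
\end{cor}

\subsection{Estimation with Data-Driven Weights}

The preceding results concern population moments. A researcher might instead inspect the
sample and then choose probability weights $w=(w_1,\dots,w_N)$ on the observations. The
sample retained set consists of the $\psi$ with $\sum_iw_im_j(S_i,T_i(\psi))\ge0$ for
$j=1,\dots,4$ and all chosen $w$.

\begin{thm}\label{thm:sample}
Let $X_1,\dots,X_N$ be independent $\mathcal N(0,I_K)$ vectors, with $N\ge2$. With
probability at least $1-(N+1)e^{-K/4}$, the following holds for all choices and prices, all
$n\ge1$, and all $\eta\in(0,1/2]$. If each of $L$ weight vectors satisfies
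$\sum_iw_i^2\le1/n$ and $\eta\le\sum_iw_iS_i\le1-\eta$, and
\[
\log(4L)<\frac{\eta^2}{4000}\min\Big\{n,\frac{K}{\log N}\Big\},
\]
then the sample retained set is uninformative.
\end{thm}

The test statistic of \citet{as10} that Harris uses is zero wherever no sample inequality
is violated. The confidence set obtained by inverting it over the whole parameter space is
therefore uninformative too. I have not optimized the constant in this theorem.

\subsection{Estimation with Parameter-Dependent Instrument Functions}\label{sec:fix}

The lower bounds apply to fixed lists and do not extend to the model itself. The following
modification uses no additional moments and at most halves each effective sample size. It
is valid whenever the conditional inequalities are.

\begin{prop}\label{prop:fix}
Suppose Assumption G holds and $0<q_v<1$ for all $v$. Take a nonempty list of functions $g(V)$,
and pair each $m\in\{m_1,\dots,m_4\}$ with $g(V)\one\{\iota_mX\cdot\theta\ge0\}$. The
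pairs $(\theta_0,\sigma)$ that are retained with some $\theta$ are exactly those that the
original list retains in the model without controls. Every retained $\psi$ satisfies, for
each $g$ in the list,
\[
|\theta|\le\sqrt{2\pi}\,\big(\sigma+\E_g|\theta_0-\Price|\big)\big/\,\E_g[1-S].
\]
\end{prop}

\pf{Proof} On the event $\{\iota_mX\cdot\theta\ge0\}$, monotonicity gives
$m(S,T(\psi))\le m(S,T(\theta_0,0,\sigma))$. The event has positive probability and is
independent of $(S,\Price,V)$. Hence a retained $\psi$ has
$\E_g[m(S,T(\theta_0,0,\sigma))]\ge0$. For the converse, take $\theta=0$. Finally, the upper
bound in \eqref{eq:sandwich} below gives
$\sigma m_4\le-(1-S)X\cdot\theta+|\theta_0-\Price|+\sigma$ when $X\cdot\theta\ge0$. Take
expectations over this event and use $\E(X\cdot\theta)_+=|\theta|/\sqrt{2\pi}$. \done

\section{An Example with Irrelevant Controls}\label{sec:example}

The threshold in Corollary~\ref{cor:dm} is asymptotic and grants the researcher an optimal
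list. Simple lists fail at modest $K$. Consider the design in Appendices D.5 and D.6 of
\citet{harris}. The price instrument is $z\sim\mathcal N(0,4)$, and the perceived return is
$1-z$ plus an independent $\mathcal N(0,9)$ term. Hence
$q=P(S=1)=\Phi(1/\sqrt{13})=0.6092\ldots$. Add $K$ controls $x_k\sim\mathcal N(0,4)$ that
are independent of each other and of everything else. I use unweighted median splits for
illustration and do not attempt to reproduce Harris's numerical intervals.

\begin{prop}\label{prop:ex}
In this design, let the list consist of $\one\{x_k>0\}$ and $\one\{x_k\le0\}$ for
$k=1,\dots,K$, together with any finitely many instrument functions of $z$. The retained
set of $\{m_1,m_2\}$ is uninformative for $K\ge2$. The retained set of
$\{m_1,\dots,m_4\}$ is uninformative for $K\ge17$.
\end{prop}

\section{Conclusions}\label{sec:end}

In this paper I show that the sensitivity of the DM inequalities to controls cannot be
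removed by a better fixed list of instrument functions. In the designs considered, the
product of the sample size and the length of the list must be exponential in $K$ for the
odds-based inequalities, and exponential in $\sqrt K$ for the full system, with matching
constructions for both exponents. These are losses of identifying information, so a faster
search over parameters does not address them. Researchers who use these inequalities with
many controls should let their instrument functions move with the candidate index. The
sharp threshold for the full system with relevant or non-Gaussian controls remains open.

\appendix
\numberwithin{equation}{section}

\section{Preliminary Lemmas}

Define
\[
f_1=St_-,\qquad f_2=(1-S)t_+,\qquad f_3=t_+-St_-,\qquad f_4=t_--(1-S)t_+ .
\]
In $t$, each $f_j(S,t)$ is convex, $1$-Lipschitz, positively homogeneous, and monotone in the
same direction as $m_j$. The odds $(1-\Phi)/\Phi$ are convex because $\Phi$ is log-concave.
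They are positive and lie above their tangent $1-4\phi(0)t$, so they exceed $t_-$. The ratio
$\phi/(1-\Phi)$ is convex, exceeds $t_+$, and has derivative in $(0,1)$ \citep{sampford}.
Its value at zero is below one. It follows that
\begin{equation}\label{eq:sandwich}
m_j\ge f_j-1\quad(j=1,\dots,4),\qquad m_j\le f_j+1\quad(j=3,4).
\end{equation}

\begin{lem}\label{lem:escape}
Let $\E'$ be any expectation under which $X$ and $\Price$ are integrable, and suppose
$\E'f_j(S,c+X\cdot d)\ge\varepsilon>0$. Then for every $(\theta_0,\sigma)$,
\[
\E'm_j\big(S,T(\theta_0+tc,td,\sigma)\big)\ge0\quad\text{whenever}\quad
t\ge(\sigma+\E'|\theta_0-\Price|)/\varepsilon .
\]
\end{lem}

\pf{Proof} By \eqref{eq:sandwich}, homogeneity, and the Lipschitz property,
$\sigma m_j(S,T)\ge f_j(S,\sigma T)-\sigma\ge
tf_j(S,c+X\cdot d)-|\theta_0-\Price|-\sigma$. \done

In particular, a retained set is uninformative as soon as a single $d$ has
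$\E_gf_j(S,X\cdot d)>0$ for all $g$ and $j$ in use.

The next two lemmas are standard geometry, included for completeness. The first is a weak
form of the spherical Blaschke--Santal\'o inequality of \citet{ghs03}.

\begin{lem}\label{lem:cone}
If $C,D\subset\mathbb S$ are closed and $x\cdot d\le0$ for all $x\in C$ and $d\in D$, then
$\omega(C)\omega(D)\le2^{-K}$.
\end{lem}

\pf{Proof} Assume both sets are nonempty. Let $\hat C=\{rx:0\le r\le1,\ x\in C\}$, and
define $\hat D$ likewise. For $x\in\hat C$ and $y\in\hat D$ we have $|x+y|^2\le2$, so
$(\hat C+\hat D)/2$ lies in the ball of radius $2^{-1/2}$. The Brunn--Minkowski inequality
gives $(\mathrm{vol}\,\hat C\;\mathrm{vol}\,\hat D)^{1/2}\le
\mathrm{vol}((\hat C+\hat D)/2)$. Divide by the volume of the unit ball and square. \done

\begin{lem}\label{lem:cover}
Let $K\ge6$ and $0<\rho<1$. For $a\in\mathbb S$, the cap $\{d:a\cdot d\ge\rho\}$ has
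$\omega$-measure at least $(1-\rho^2)^{K/2}/(2K)$. There is a set $A\subset\mathbb S$ of at
most $\lceil K^3(1-\rho^2)^{-K/2}\rceil$ points such that every $d\in\mathbb S$ has
$a\cdot d\ge\rho-1/K$ for some $a\in A$.
\end{lem}

\pf{Proof} Let $\kappa_K$ be the volume of the unit ball. The cap projects onto a
$(K-1)$-dimensional ball of radius $\sqrt{1-\rho^2}$, and the sphere has area
$K\kappa_K\le2K\kappa_{K-1}$. This proves the first claim. The stated number of independent
uniform points therefore miss a given cap with probability at most $e^{-K^2/2}$. The sphere
has a $(1/K)$-net of at most $(3K)^K<e^{K^2/2}$ points. With positive probability the
random points hit the cap around every point of the net, which proves the second claim.
\done

\section{Proofs for the Odds-Based Inequalities}

\pf{Proof of Theorem~\ref{thm:odds}(a)} For $g$ in the list, let $C_g$ be the support of
$X/|X|$ under $P_g$. Up to a null set, $g>0$ implies $X/|X|\in C_g$. Spherical symmetry,
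Cauchy--Schwarz, and \eqref{eq:ess} give
\[
\omega(C_g)\ge P(g>0)\ge(\E g)^2/\E g^2\ge1/N .
\]
Let $D_g=\{d\in\mathbb S:x\cdot d\le0\text{ for all }x\in C_g\}$. By
Lemma~\ref{lem:cone}, $\omega(D_g)\le N2^{-K}$. The sets $D_g$ and $-D_g$ have total
measure at most $2LN2^{-K}<1$, so some $d$ lies in none of them. Under every $P_g$,
$X\cdot d$ is then positive with positive probability and negative with positive
probability. Because $0<P(S=1\mid Z)<1$, both $\E_gf_1(S,X\cdot d)$ and
$\E_gf_2(S,X\cdot d)$ are positive. Apply Lemma~\ref{lem:escape} with $c=0$. \done

\pf{Proof of Theorem~\ref{thm:odds}(b)} Take $A$ from Lemma~\ref{lem:cover} with
$\rho=2^{-1/2}+1/K$, and let $g_a=\one\{X\cdot a\ge|X|/\sqrt2\}$ for $a\in A$. By the cap
bound, \eqref{eq:ess} holds with $N=2K2^{K/2}$. We have
$(1-\rho^2)^{-K/2}=2^{K/2}(1-2\sqrt2/K-2/K^2)^{-K/2}$. The last factor decreases in $K$ and
is below $9.5$ at $K=6$. Hence $|A|\le10K^32^{K/2}$.

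Suppose that $(\theta_0^n,\theta^n,\sigma)$ are retained and that
$t_n=|\theta_0^n|+|\theta^n|\to\infty$. Consider first the case in which $\theta_0^n\ge0$
infinitely often. Pass to a subsequence along which $\theta_0^n\ge0$, a single $a\in A$
satisfies $a\cdot\theta^n\ge|\theta^n|/\sqrt2$, and
$(\theta_0^n,\theta^n)/t_n\to(c,d)\ne0$. Two vectors within $45$ degrees of $a$ have a
nonnegative inner product, so $X\cdot\theta^n\ge0$ on $\{g_a=1\}$. On this event the index
is therefore at least $-\sup|\Price|/\sigma$, and $m_1$ is uniformly bounded. On the same
event $c+X\cdot d>0$ almost surely: both terms are nonnegative, and if $c=0$ then $d\ne0$
and $P(X\cdot d=0)=0$. So the index tends to $+\infty$. By bounded convergence
$\E_{g_a}m_1\to-\E_{g_a}[1-S]<0$, a contradiction. In the remaining case, apply the same
argument to $(-\theta_0^n,-\theta^n)$ and $m_2$. \done

\section{Proofs for General Convex Inequalities}

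The main step is the next lemma. It is related to results of \citet{cr12} and
\citet{vidick}, who show that inner products between two large sets cannot be highly
concentrated. Here I need a comparison for convex functions, with the exact constant in the
shift. The proof uses two published inequalities.
\begin{itemize}
\item \citet{talagrand}: if $\mu$ has relative entropy at most $h$ with respect to
$\mathcal N(0,I_K)$, there is a coupling $X=G+\Delta$ with $X\sim\mu$,
$G\sim\mathcal N(0,I_K)$, and $\E|\Delta|^2\le2h$.
\item \citet{gebelein}: if $(W_1,W_2)$ is standard bivariate normal with correlation
$\varrho$ and $\zeta$ is bounded, then
$|\mathrm{Cov}(\zeta(W_1),\zeta(W_2))|\le|\varrho|\,\mathrm{Var}\,\zeta(W_1)$.
\end{itemize}

\begin{lem}\label{lem:key}
Let $\mu$ have relative entropy at most $h$ with respect to $\mathcal N(0,I_K)$, and let
$D\subset\mathbb S$ be a Borel set with $\omega(D)\ge e^{-\ell}$. Let $X\sim\mu$, and let
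$d$ be uniform on $D$ and independent of $X$. If $F$ is convex, nonincreasing, and
$B$-Lipschitz, then
\[
\E F(X\cdot d)\ge\E F\big(W+2\sqrt{h\ell/K}\big)-B\sqrt{2h}\,\delta,\qquad
\delta=\frac1{\sqrt K}+\frac{4\ell+1}{K}.
\]
\end{lem}

\pf{Proof} I first bound two moments of $d$, in the manner of the level-one and level-two
inequalities for Boolean functions \citep{odonnell}. Let $u\sim\omega$. For bounded $\xi$,
Jensen's inequality gives
\begin{equation}\label{eq:dv}
\E\xi(d)\le\log\E e^{\xi(d)}\le\ell+\log\E e^{\xi(u)} .
\end{equation}
For $a\in\mathbb S$, the odd moments of $a\cdot u$ vanish and
$\E(a\cdot u)^{2k}\le(2k-1)!!/K^k$, so $\E e^{ta\cdot u}\le e^{t^2/(2K)}$. Using this in
\eqref{eq:dv} and optimizing over $t$ and $a$ yields
\begin{equation}\label{eq:l1}
|\E d|\le\sqrt{2\ell/K}.
\end{equation}
Next let $H$ be symmetric with trace zero, unit Frobenius norm, and eigenvalues $\alpha_k$. A
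standard Gaussian vector can be written $G=|G|u$, with independent factors and
$\E|G|^2=K$. Jensen's inequality conditional on $u$, and the bound
$-\log(1-y)\le y+y^2$ for $|y|\le1/2$, give
\[
\E e^{Ku\cdot Hu/4}\le\E e^{G\cdot HG/4}=\prod_k(1-\alpha_k/2)^{-1/2}\le e^{1/8}.
\]
By \eqref{eq:dv}, $\E[d\cdot Hd]\le(4\ell+1)/K$. Let $\Sigma=\E[dd']$, which has trace one.
Taking $H$ proportional to $\Sigma-I/K$, if this matrix is nonzero, shows that
$\|\Sigma-I/K\|_F\le(4\ell+1)/K$. Therefore
\begin{equation}\label{eq:l2}
\|\Sigma\|_F\le\delta .
\end{equation}

Now take Talagrand's coupling, independent of $d$. Put $b=2\sqrt{h\ell/K}$, let $\zeta(y)$
be the right derivative of $F$ at $y+b$, and let $\bar\zeta=\E\zeta(W)\le0$. By convexity,
$F(X\cdot d)\ge F(G\cdot d+b)+\zeta(G\cdot d)(\Delta\cdot d-b)$. Given $d$, the variable
$G\cdot d$ is standard normal. Taking expectations,
\begin{equation}\label{eq:tangent}
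\E F(X\cdot d)\ge\E F(W+b)+\bar\zeta\,(\E\Delta\cdot\E d-b)+\E[\Delta\cdot U],
\end{equation}
where $U=\E[(\zeta(G\cdot d)-\bar\zeta)\,d\mid G]$. By \eqref{eq:l1},
$\E\Delta\cdot\E d\le\sqrt{2h}\sqrt{2\ell/K}=b$, so the middle term of \eqref{eq:tangent} is
nonnegative. With $\tilde d$ an independent copy of $d$, Gebelein's inequality gives
\[
\E|U|^2=\E\big[(d\cdot\tilde d)\,
\mathrm{Cov}\big(\zeta(G\cdot d),\zeta(G\cdot\tilde d)\mid d,\tilde d\big)\big]
\le B^2\,\E(d\cdot\tilde d)^2=B^2\|\Sigma\|_F^2 .
\]
By Cauchy--Schwarz and \eqref{eq:l2}, the last term of \eqref{eq:tangent} is at least
$-B\sqrt{2h}\,\delta$. \done

\pf{Proof of Theorem~\ref{thm:main}(a)} Fix $m\in\mathcal M$. Let $m^{(k)}(S,\cdot)$ equal
$m(S,\cdot)$ on $[-k,k]$ and continue along supporting lines outside this interval. These
functions are convex, Lipschitz, monotone in the same direction as $m$, and increase to $m$
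as $k\to\infty$. Define
\begin{equation}\label{eq:F}
F_v(y)=\E\big[m^{(k)}\big(S,(\theta_0+\iota_mry-\Price)/\sigma\big)\mid V=v\big].
\end{equation}
Each $F_v$ is convex, nonincreasing, and $B$-Lipschitz for some $B$. By the hypothesis, the
symmetry of $W$, and monotone convergence, we can fix $k$ and $\varepsilon>0$ such that
$\E F_v(W+s)\ge\varepsilon$ for all $v$. None of these objects depends on $K$. By
Assumption G,
\[
\E_g\,m\big(S,T(\theta_0,rd,\sigma)\big)\ge\E_gF_V(\iota_mX\cdot d).
\]
The directions rejected by the pair $(g,m)$ thus lie in $\iota_mD$, where
$D=\{d:\E_gF_V(X\cdot d)<0\}$. Let $\ell=\log(|\mathcal M|KL)$. By a union bound, it suffices
to show that $\omega(D)<e^{-\ell}$ for all large $K$, uniformly over $g$ satisfying
\eqref{eq:ess}.

Let $\pi_v=P_g(V=v)$, and discard any $v$ with $\pi_v=0$. Under $P_g$ and given $V=v$, the
density of $X$ relative to $\mathcal N(0,I_K)$ is $p_v(x)=g(v,x)/\E g(v,X)$. Then
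\[
N\ge\frac{\E g^2}{(\E g)^2}=\sum_v\frac{\pi_v^2}{P(V=v)}\,\E p_v(X)^2 .
\]
By Jensen's inequality, the relative entropy of this conditional distribution is at most
$\log\E p_v(X)^2\le h_v$, where $h_v=\log(N/\pi_v^2)$. Also $h_v\ge\log N$, and
$\sum_v\pi_v\sqrt{h_v}\le\sqrt h$ with $h=\log N+2\log|\mathcal V|$. Put
$b_v=2\sqrt{h_v\ell/K}$.

Suppose $\omega(D)\ge e^{-\ell}$. Applying Lemma~\ref{lem:key} for each $v$, the average of
$\E_gF_V(X\cdot d)$ over $d\in D$ is at least
\begin{equation}\label{eq:avg}
\varepsilon-B\sum_v\pi_v|b_v-s|-B\sqrt{2h}\,\delta .
\end{equation}
Assumption R gives $\ell\sim\log L$, $h\sim\log N$, and $h,\ell=o(K)$. Each $b_v$ is at least
$2\sqrt{\ell\log N/K}$, and $\sum_v\pi_vb_v\le2\sqrt{h\ell/K}$. Both bounds tend to $s$, so
$\sum_v\pi_v|b_v-s|\to0$. Moreover $\sqrt h\,\delta\to0$, because $h/K\to0$ and
$\sqrt h\,\ell/K=\sqrt{h\ell/K}\sqrt{\ell/K}\to0$. These limits are uniform in $g$. Hence
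\eqref{eq:avg} is positive for large $K$, which contradicts the definition of $D$. \done

\pf{Proof of Theorem~\ref{thm:main}(b)} For large $K$, define $R>0$ and $\rho\in(1/K,1)$ by
\[
N(1-\Phi(R))\min_vP(V=v)=K,\qquad
K^3(1-\rho^2)^{-K/2}=\lfloor L/|\mathcal V|\rfloor .
\]
Assumption R gives $R\sim\sqrt{2\log N}$ and $\rho\sim\sqrt{2\log L/K}$. Therefore
$b_K=R(\rho-1/K)\to s$. Take $A$ from Lemma~\ref{lem:cover}. The functions
$g_{v,a}=\one\{V=v,\ X\cdot a\ge R\}$ form an $(N,L)$-list, and each has effective sample
size at least $K$.

Let $\psi$ be retained, write $\theta=rd$ with $r\ge0$ and $d\in\mathbb S$, and fix $m$ and
$v$. Choose $a\in A$ with $\varrho=\iota_ma\cdot d\ge\rho-1/K$. Under $P_{g_{v,a}}$, the
component of $X$ orthogonal to $a$ remains standard Gaussian, so we may write
\[
\iota_mX\cdot d=\varrho\,X\cdot a+\sqrt{1-\varrho^2}\,W\ge b_K+\sqrt{1-\varrho^2}\,W .
\]
Define $F_v$ as in \eqref{eq:F}, with $m$ in place of $m^{(k)}$. Monotonicity, followed by
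Jensen's inequality conditional on $(S,\Price)$, gives
\[
0\le\E_{g_{v,a}}F_v(\iota_mX\cdot d)\le\E F_v\big(b_K+\sqrt{1-\varrho^2}\,W\big)
\le\E F_v(b_K+W).
\]
The minimum of the right side over $m$ and $v$ is $M(\theta_0,r,\sigma;b_K)$. \done

\pf{Proof of Corollary~\ref{cor:dm}} The function $y\mapsto\E(W+y)_+-q\E(W+y)_-$ is
continuous and strictly increasing. It is positive at zero and tends to $-\infty$ as
$y\to-\infty$. Its unique root is $-\lambda(q)$, and $\lambda$ decreases in $q$. It follows
that
\begin{equation}\label{eq:signs}
\begin{split}
&\min_v\E[f_3(S,W+y)\mid V=v]\ \text{ has the sign of }\ y+\lambda_1,\\
&\min_v\E[f_4(S,W+y)\mid V=v]\ \text{ has the sign of }\ \lambda_0-y .
\end{split}
\end{equation}
The corresponding expectations of $f_1$ and $f_2$ are positive for every $y$. Write
$\iota_j=\iota_{m_j}$, so that $\iota_3=-1$ and $\iota_4=1$. Let
$\bar P=\max_v\E[\,|\Price|\mid V=v]$. By Assumption G, $\E_g|\Price|\le\bar P$ for every
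$g$.

(a) Since $s<s^*$, there is a $c$ with $s-\lambda_1<c<\lambda_0-s$. If
$s<\min(\lambda_0,\lambda_1)$, take $c=0$. By \eqref{eq:signs}, there is an $\varepsilon>0$
with $\E[f_j(S,c+W+\iota_js)\mid V=v]>\varepsilon$ for all $j$ and $v$. Apply
Theorem~\ref{thm:main}(a) to the family $\{f_j-\varepsilon\}$, with $\Price$ replaced by zero
and $(\theta_0,r,\sigma)=(c,1,1)$. For large $K$, every list then has a $d\in\mathbb S$ with
$\E_gf_j(S,c+X\cdot d)\ge\varepsilon$ for all $g$ and $j$. By Lemma~\ref{lem:escape}, it
retains $(\theta_0+tc,td,\sigma)$ for every $(\theta_0,\sigma)$ and every
$t\ge(\sigma+|\theta_0|+\bar P)/\varepsilon$. All claims in (a) follow.

(b) Fix $b\in(s^*,s)$, and for $r\ge0$ let
\[
\Gamma(\theta_0,r)=\min_{j\in\{3,4\},\,v}\E[f_j(S,\theta_0+r(W+\iota_jb))\mid V=v].
\]
This function is continuous and positively homogeneous. It is negative when $r=0$ and
$\theta_0\ne0$. It is also negative when $r=1$, since otherwise \eqref{eq:signs} would give
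$b-\lambda_1\le\theta_0\le\lambda_0-b$ and thus $b\le s^*$. By compactness,
$\Gamma(\theta_0,r)\le-\varepsilon(|\theta_0|+r)$ for some $\varepsilon>0$. Use the list of
Theorem~\ref{thm:main}(b), with $K$ large enough that $b_K\ge b$. By \eqref{eq:sandwich},
every retained $\psi$ satisfies
\[
0\le\sigma M(\theta_0,|\theta|,\sigma;b)\le\Gamma(\theta_0,|\theta|)+\bar P+\sigma ,
\]
so $|\theta_0|+|\theta|\le(\bar P+\sigma)/\varepsilon$.

(c) For $s>s^*$, apply (b) with $N=L=\lceil e^{s\sqrt K/2}\rceil$. Conversely, let
$0<s<s_1<s^*$ and consider any sequence with $NL\le e^{s\sqrt K}$. Then
$4\log N\log L\le s^2K$. Define $L'$ and $N'$ by $\log L'=\max(\log L,\log^2K)$ and
$4\log N'\log L'=s_1^2K$. The pair $(N',L')$ satisfies Assumption R with limit $s_1$. Since
$4\log N\log L'\le s^2K+4s\sqrt K\log^2K$, we have $N\le N'$ for large $K$. Every
$(N,L)$-list is then an $(N',L')$-list, and (a) applies. \done

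\pf{Proof of Corollary~\ref{cor:any}} Jensen's inequality gives
$M(\theta_0,r,\sigma;0)\ge M(\theta_0,0,\sigma;0)>0$. As $b$ decreases to zero, the
integrands in \eqref{eq:M} increase, and they have integrable lower bounds. By monotone
convergence, $M(\theta_0,r,\sigma;s)>0$ for some $s>0$. For large $K$, both $N$ and $L$ are
below $e^{s\sqrt K/2}$. Apply Theorem~\ref{thm:main}(a) with this larger value in place of
each. \done

\section{Proofs for Finite Samples and the Example}

I use Gaussian concentration \citep[Theorem 5.6]{blm}. If $Y$ is a $\Lambda$-Lipschitz
function of a standard Gaussian vector, then $P(Y\ge\E Y+t)$ and $P(Y\le\E Y-t)$ are each at
most $e^{-t^2/(2\Lambda^2)}$.

\medskip
\pf{Proof of Theorem~\ref{thm:sample}} Let $R=\sqrt{2\log N}$ and
$Q(d)=(\sum_i(|X_i\cdot d|-R)_+^2)^{1/2}$. For fixed $d\in\mathbb S$, $Q(d)$ is the distance
from a standard Gaussian vector in $\R^N$ to the cube $[-R,R]^N$, which is a $1$-Lipschitz
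function of that vector. Also
\[
\E Q(d)^2=2N\int_0^\infty x^2\phi(x+R)\,dx\le Ne^{-R^2/2}=1 .
\]
Hence $P(Q(d)>3\sqrt K)\le e^{-2K}$. Fix a $(1/2)$-net of $\mathbb S$ with at most $5^K$
points, and note that $5^Ke^{-2K}\le e^{-K/4}$. The Chernoff bound for a chi-squared variable
gives $P(|X_i|^2<K/4)\le(e^{3/4}/4)^{K/2}\le e^{-K/4}$. With probability at least
$1-(N+1)e^{-K/4}$, therefore, $Q\le3\sqrt K$ on the net and $|X_i|\ge\sqrt K/2$ for all $i$.
This event involves only the controls. Fix a sample in it.

Take any $w$ as in the theorem, and let
$\Lambda=\sup_{d\in\mathbb S}\sum_iw_i|X_i\cdot d|$. By Cauchy--Schwarz,
$\sum_iw_i|X_i\cdot d|\le R+Q(d)/\sqrt n$. The supremum of a seminorm over $\mathbb S$ is at
most twice its maximum over the net. Thus $\Lambda\le2(R+3\sqrt{K/n})$, and
$\Lambda^2\le78\max\{\log N,K/n\}$.

Draw $G\sim\mathcal N(0,I_K)$ and put $Y_j=\sum_iw_if_j(S_i,X_i\cdot G)$, which is
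$\Lambda$-Lipschitz in $G$. Its mean is $\phi(0)\sum_iw_iS_i|X_i|$ for $j=1,4$ and
$\phi(0)\sum_iw_i(1-S_i)|X_i|$ for $j=2,3$. Both are at least $\eta\sqrt{K/(8\pi)}$. Hence
\[
P(Y_j\le0)\le\exp\Big(-\frac{\eta^2K}{16\pi\Lambda^2}\Big)
\le\exp\Big(-\frac{\eta^2}{4000}\min\Big\{n,\frac K{\log N}\Big\}\Big)<\frac1{4L}.
\]
Some value of $G$ therefore makes all $4L$ of these quantities positive. Apply
Lemma~\ref{lem:escape} to each weighted empirical distribution, with $c=0$ and $d=G$. \done

\pf{Proof of Proposition~\ref{prop:ex}} Let $Y=\sum_kx_k/(2\sqrt K)$, which is standard
normal and independent of $(S,z)$. If $g$ is a function of $z$, then $\E_gf_j(S,Y)$ equals
$\phi(0)\E_g[S]$ or $\phi(0)\E_g[1-S]$, and both are positive. If $g$ is a median split,
symmetry gives $\E_g|Y|=2\phi(0)$, while $\E_gY=\pm2\phi(0)/\sqrt K$. So $\E_gY_+$ and
$\E_gY_-$ equal $\phi(0)(1\pm K^{-1/2})$ in some order, and $S$ remains independent of $Y$
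with mean $q>1/2$. Hence $\E_gf_1$ and $\E_gf_2$ are positive for $K\ge2$. Both $\E_gf_3$ and
$\E_gf_4$ are at least $\phi(0)[1-K^{-1/2}-q(1+K^{-1/2})]$, which is positive when
$q<(\sqrt K-1)/(\sqrt K+1)$. This ratio increases in $K$ and equals $0.6096\ldots>q$ at
$K=17$. Apply Lemma~\ref{lem:escape} with $c=0$. \done

\end{document}
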